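\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Random Subspace Descent on the Wasserstein Space\\ under Congestion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Li introduced a random coordinate proximal-gradient method for probability measures and proved its convergence for smooth regularizers. The regularizers that keep a measure spread out are not smooth, and under the congestion constraint $\rho\le\rho_{\max}$ the method can stop arbitrarily far from the minimizer. We show that a change of search directions restores linear convergence. Let $\kappa$ be the condition number of the smooth part of the objective. Along uniformly random planes, $O(\kappa d\ln(1/\epsilon))$ iterations suffice for every internal energy that satisfies McCann's condition in all dimensions, with a constant independent of that energy. This is the rate of unconstrained coordinate descent. For stiff energies, including the hard constraint, random pairs of coordinate axes need $O(\kappa d^2\ln(1/\epsilon))$ iterations. Both bounds are sharp for these methods. Finally, one uniformly random direction per step already gives $O(\kappa^3d\ln(1/\epsilon))$ for stiff energies. The proofs replace a transport map by an average of planar maps with controlled Jacobians, and use a rearrangement inequality to pass from planes to lines.
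\end{abstract}

\section{Introduction}
Many equilibrium problems for a density $\mu=\rho\,dx$ take the form
\begin{equation}\label{eq:problem}
\min_{\mu\in\mathcal P_2(\R^d)}E[\mu]:=G[\mu]+\Psi[\mu],
\qquad \Psi[\mu]=\int f(\rho)\,d\mu .
\end{equation}
The functional $G$ collects potential and interaction energies, and $\Psi$ penalizes concentration. Examples of $\Psi$ are the entropy, porous medium energies, the Fermi--Dirac entropy, and the constraint $\rho\le\rho_{\max}$ of crowd motion~\cite{MRS}. A proximal step for $\Psi$ is a transport problem in dimension $d$. A step restricted to a line or a plane splits into independent problems in dimension one or two.

Xu and Li~\cite{XL} proposed such a method, the Random Wasserstein Coordinate Proximal-Gradient method (RWCP), in which all mass moves parallel to one random coordinate axis. Suppose that $G$ and $\Psi$ have coordinate smoothness constants $L_i$ and $H_i$, and that $E$ is $m$-strongly convex. They prove that $O(m^{-1}\sum_i(L_i+H_i)\ln(1/\epsilon))$ iterations reach accuracy $\epsilon$. None of the regularizers above has finite $H_i$, and in each convex experiment of~\cite{XL} the minimizer is a Dirac mass.

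The smoothness hypothesis cannot simply be dropped. Take $G=\frac12\int|x|^2d\mu$ with the constraint $\rho\le\rho_{\max}$. The minimizer is a saturated ball, but every saturated, centered, axis-parallel ellipsoid is a fixed point of RWCP. A saturated segment cannot be shortened unless mass escapes sideways. We therefore ask whether low-dimensional transport steps can solve~\eqref{eq:problem} at a rate that does not depend on the stiffness of $\Psi$.

\paragraph{Contributions.}
We keep the subproblem of~\cite{XL} and change the law of the subspace along which mass moves.
\begin{itemize}
\item \textbf{Planar steps.} Uniformly random planes contract the expected energy gap by the factor $1-1/(8\kappa d)$, for all the regularizers above. For stiff energies, random coordinate pairs give the factor $1-1/(70\kappa d^2)$ (Theorem~\ref{thm:plane}).
\item \textbf{One-dimensional steps.} For stiff energies, a single uniformly random direction gives the factor $1-1/(100\kappa^3d)$ (Theorem~\ref{thm:line}). No symmetry of $G$ and no regularity of the initial density are needed.
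\item \textbf{Sharpness.} Both planar rates are attained up to absolute constants, and the dependence on $d$ for lines is optimal (Theorem~\ref{thm:lower}). Under congestion, coordinate pairs are thus slower than random planes by a factor of order $d$.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Worst-case number of iterations, divided by $\ln(1/\epsilon)$, needed to reduce the expected gap by a factor $\epsilon$. The classes of regularizers are those of Definition~\ref{def:class}.}
\begin{tabular}{llll}
\toprule
Random subspace & Regularizer & Upper bound & Lower bound\\
\midrule
coordinate axis & stiff & none & need not converge\\
coordinate pair & stiff & $70\,\kappa d^2$ & $\Omega(\kappa d^2)$\\
uniform plane & admissible & $8\,\kappa d$ & $\Omega(\kappa d)$\\
uniform line & stiff & $100\,\kappa^3d$ & $\Omega(\kappa d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
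Section~\ref{sec:prelim} states the assumptions and the algorithm. Sections~\ref{sec:plane} and~\ref{sec:line} treat planes and lines. Section~\ref{sec:examples} solves three examples exactly. The lemmas are proved in the appendices.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Euclidean coordinate descent.} The smooth rates are due to Nesterov~\cite{Nes}. Nonsmooth terms are usually required to be separable~\cite{Ts}. Under a linear coupling constraint one updates two coordinates at a time~\cite{NNG}. Our pairs are an analogue of this device, for a nonlinear constraint imposed at every point of space.

\item \textbf{Proximal methods on Wasserstein space.} The full-dimensional method is analyzed in~\cite{SKL}, and accelerated versions appear in~\cite{Ny,Ush}. The blocks in~\cite{YCY} are separate measures, whereas those in~\cite{XL} and here are directions of transport.

\item \textbf{Entropy and triangular maps.} The closest proof is that of Ascolani, Lavenant and Zanella~\cite{ALZ}, who obtain entropy contraction at rate $1/(\kappa d)$ for the Gibbs sampler; see also~\cite{Pow}. We take from them the idea of testing a coordinate step with a fraction of a triangular transport map. Their argument uses that the logarithm of a triangular Jacobian is a sum over coordinates, which is what makes the entropy behave as a separable term. The congestion constraint has no such property. Our use of Jacobians to control internal energies follows McCann~\cite{McC}.

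\item \textbf{Symmetrization.} For the potential $|x|^2$ and the hard constraint, exact line search is Steiner symmetrization. Stretched exponential rates for convex bodies are proved in~\cite{Kl,CD}, and power laws for measurable sets in~\cite{BF}. Those arguments use reflection symmetry, which a general $G$ lacks.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge2$ and $n=d-1$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $|K|$ for Lebesgue measure. A density is identified with the measure it defines.

\subsection{The Objective}
\begin{assumption}[Smooth part]\label{asp:G}
There are constants $0\le m\le L$, with $L>0$, such that the following holds for every $\mu\in\mathcal P_2(\R^d)$. The Wasserstein gradient of $G$ is $\nabla V_\mu$, where $V_\mu:\R^d\to\R$ is $m$-strongly convex and has an $L$-Lipschitz gradient. For every $X\in L^2(\mu;\R^d)$,
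\begin{equation}\label{eq:G}
\frac m2\|X\|_\mu^2\le G[(\Id+X)_\#\mu]-G[\mu]-\langle\nabla V_\mu,X\rangle_\mu\le\frac L2\|X\|_\mu^2 .
\end{equation}
When $m>0$ we put $\kappa=L/m$.
\end{assumption}

For example, let $G[\mu]=\int V\,d\mu+\frac14\iint W(x-x')\,d\mu\,d\mu$, where $mI\preceq\nabla^2V\preceq L_VI$, $W$ is even, and $0\preceq\nabla^2W\preceq L_WI$. Then the assumption holds with $V_\mu=V+\frac12W*\mu$ and $L=L_V+L_W/2$. The objectives of the convex experiments in~\cite{XL} have this form.

\begin{definition}[Admissible and stiff energies]\label{def:class}
Let $f:(0,\infty)\to\R\cup\{+\infty\}$ be nondecreasing and not identically $+\infty$. Put $\Psi[\mu]=\int f(\rho)\,d\mu$ if $\mu=\rho\,dx$, and $\Psi[\mu]=+\infty$ otherwise. We call $\Psi$ \emph{admissible} if $s\mapsto f(e^s)$ is convex, and \emph{stiff} if $f$ is convex.
\end{definition}

Admissibility is the dimension-free form of McCann's condition~\cite{McC}. It gives $f(u)\ge c_1\ln u-c_2$ with $c_1\ge0$, so $\Psi$ is well defined on $\mathcal P_2(\R^d)$. Stiff energies are admissible. They include $f(u)=u^{p-1}$ for every $p\ge2$, and the hard constraint, for which $f=0$ on $(0,\rho_{\max}]$ and $f=+\infty$ beyond. The entropy, the porous medium energies with $p>1$, the Fermi--Dirac entropy and their sums with stiff energies are admissible.

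We assume throughout that Assumption~\ref{asp:G} holds, that $\Psi$ is admissible, and that $E$ has a minimizer $\mu_*=\rho_*\,dx$ with finite energy $E_*$.

\subsection{The Subspace Step}
For a measure $\mu$ of finite energy and a linear subspace $F\subset\R^d$, define
\begin{align}
\cM(X)&:=\langle\nabla V_\mu,X\rangle_\mu+\frac L2\|X\|_\mu^2,\nonumber\\
\cD_F(\mu)&:=-\inf_{X\in L^2(\mu;F)}\Big\{\cM(X)+\Psi[(\Id+X)_\#\mu]-\Psi[\mu]\Big\}\ \ge0 .\label{eq:sub}
\end{align}
We call $\cD_F$ the \emph{decrement}. When $F$ is a coordinate axis, \eqref{eq:sub} is the subproblem of~\cite{XL} with proximal parameter $L$.

\begin{algorithm}[htb]
\caption{RWCP along random subspaces}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu_0$ with $E[\mu_0]<\infty$, and a law on subspaces of $\R^d$.
\For{$k=0,1,\dots$}
\State Draw $F_k$ from this law, independently of the past.
\State Let $X_k$ solve~\eqref{eq:sub} for $\mu=\mu_k$ and $F=F_k$.
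\State Set $\mu_{k+1}=(\Id+X_k)_\#\mu_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We assume that $X_k$ exists and is selected measurably. The upper bound in~\eqref{eq:G} gives
\begin{equation}\label{eq:descent}
E[\mu_{k+1}]\le E[\mu_k]-\cD_{F_k}(\mu_k).
\end{equation}
Our upper bounds use nothing else about $X_k$. Any field that achieves half of the decrement will therefore do, at the price of twice as many iterations. We write
\[
\phi_k:=\EE\big[E[\mu_k]-E_*\big].
\]

\section{RWCP along Random Planes}\label{sec:plane}

\begin{theorem}[Convergence with planar steps]\label{thm:plane}
The iterates of Algorithm~\ref{alg} satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Uniform planes, strongly convex case.} If the $F_k$ are uniformly distributed planes and $m>0$, then
\[
\phi_k\le\Big(1-\frac1{8\kappa d}\Big)^k\phi_0 .
\]
\item \textbf{Uniform planes, convex case.} If the $F_k$ are uniformly distributed planes, and $\int|x|^2d\mu\le R^2$ whenever $E[\mu]\le E[\mu_0]$, then for $k\ge1$,
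\[
\phi_k\le\frac{16\,d\,(\phi_0+9LR^2)}{k}.
\]
\item \textbf{Coordinate pairs.} If each $F_k$ is spanned by a uniformly chosen pair of coordinate axes, $m>0$, and $\Psi$ is stiff, then
\[
\phi_k\le\Big(1-\frac1{70\kappa d^2}\Big)^k\phi_0 .
\]
\end{enumerate}
\end{theorem}

The idea is as follows. Moving toward $\mu_*$ along a direction $\theta$ compresses the density by a factor that depends on $\theta$. We remove this dependence by dilating along a second direction $e$. Averaged over $\theta$, the dilation is a contraction, of size proportional to its own second moment. By strong convexity, this contraction lowers $G$ enough to pay for the extra transport.

\begin{lemma}[Expected decrement for planes]\label{lem:plane}
Let $E[\mu]<\infty$ and let $F$ be a uniformly distributed plane. If $m>0$, then
\[
\EE\,\cD_F(\mu)\ge\frac{E[\mu]-E_*}{8\kappa n}.
\]
If $m\ge0$ and both $\mu$ and $\mu_*$ have second moment at most $R^2$, then for $0\le t\le1/8$,
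\[
\EE\,\cD_F(\mu)\ge\frac1n\Big(t\,(E[\mu]-E_*)-36LR^2t^2\Big).
\]
\end{lemma}

For stiff energies, all the compression can be placed in a single one-dimensional move. We state this in two settings:
\begin{itemize}
\item[(U)] $e$ is any unit vector, and $\theta$ is uniform on the unit sphere of $e^\perp$;
\item[(C)] $e$ is a coordinate vector, and $\theta$ is uniform among the other $n$ coordinate vectors.
\end{itemize}

\begin{lemma}[Splitting]\label{lem:split}
Let $m>0$, let $\Psi$ be stiff, and let $\mu=\rho\,dx$ have finite energy. Put $\tau=1/(20\kappa n)$ in setting \textup{(U)} and $\tau=1/(35\kappa n^2)$ in setting \textup{(C)}. There are fields $Y\in L^2(\mu;\R e)$ and $X_\theta\in L^2(\mu;\operatorname{span}(e,\theta))$ such that
\begin{equation}\label{eq:split}
\cM(Y)+\Psi[(\Id+Y)_\#\mu]-\Psi[\mu]+\EE_\theta\cM(X_\theta)\le-\tau\,(E[\mu]-E_*).
\end{equation}
Moreover $X_\theta$ does not compress, in the sense that
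\begin{equation}\label{eq:expand}
\Psi[(\Id+X_\theta)_\#\mu]\le\Psi[\mu],
\qquad
(\Id+X_\theta)_\#\one_{\{\rho>h\}}\le1\quad\text{for all }h>0 .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Part (a) follows by induction from~\eqref{eq:descent} and Lemma~\ref{lem:plane}.

For (b), the energy is nonincreasing by~\eqref{eq:descent}, so the moment bound applies to every iterate. Put $A=8\phi_0+72LR^2$ and use Lemma~\ref{lem:plane} with $t=\phi_k/A\le1/8$. This gives $\phi_{k+1}\le\phi_k-\phi_k^2/(2nA)$. Hence $1/\phi_{k+1}\ge1/\phi_k+1/(2nA)$ as long as $\phi_{k+1}>0$, and so $\phi_k\le2nA/k$.

For (c), use Lemma~\ref{lem:split} in setting (C). Both $Y$ and $X_\theta$ are competitors in~\eqref{eq:sub} for $F=\operatorname{span}(e,\theta)$. By~\eqref{eq:split} and~\eqref{eq:expand},
\[
2\,\EE_\theta\cD_{\operatorname{span}(e,\theta)}(\mu)\ge\tau\,(E[\mu]-E_*).
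\]
Average over the $d$ choices of $e$ and apply~\eqref{eq:descent}.
\end{proof}

\section{RWCP along Random Lines}\label{sec:line}
A step along a line cannot dilate in a second direction. Nevertheless, the lines of a plane achieve on average a definite fraction of what the plane achieves.

\begin{theorem}[Convergence with one-dimensional steps]\label{thm:line}
Let $m>0$, let $\Psi$ be stiff, and let the $F_k$ be uniformly distributed lines.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Proximal-gradient steps.} The iterates of Algorithm~\ref{alg} satisfy
\[
\phi_k\le\Big(1-\frac1{100\kappa^3d}\Big)^k\phi_0 .
\]
\item \textbf{Exact line search.} Suppose that $G[\mu]=\int V\,d\mu$, and that $\mu_{k+1}$ instead minimizes $E$ among measures with the same $F_k^\perp$-marginal as $\mu_k$. Then
\[
\phi_k\le\Big(1-\frac1{100\kappa^2d}\Big)^k\phi_0 .
\]
\end{enumerate}
\end{theorem}

The proof uses rearrangement with respect to $V=V_\mu$.

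\begin{definition}[Rearrangement along a subspace]
Let $K$ be a Borel set of finite volume and finite second moment. The set $K^F$ meets each translate of $F$ in a sublevel set of $V$, of the same $(\dim F)$-dimensional measure as the section of $K$. Put
\[
\cR_F(K)=\int_KV-\int_{K^F}V,
\qquad
\cR_F(\mu)=\int_0^\infty\cR_F(\{\rho>h\})\,dh .
\]
\end{definition}

By the bathtub principle, $\one_{K^F}$ minimizes $\int V\sigma$ among densities $0\le\sigma\le1$ with the same $F^\perp$-marginal as $\one_K$. The density $\rho^F=\int_0^\infty\one_{\{\rho>h\}^F}\,dh$ is equimeasurable with $\rho$ and has the same $F^\perp$-marginal. Thus
\begin{equation}\label{eq:rhoF}
\Psi[\rho^F]=\Psi[\rho],\qquad \int V\rho-\int V\rho^F=\cR_F(\mu)\ge0 .
\end{equation}

\begin{lemma}[Lines versus planes]\label{lem:inv}
Let $m>0$, let $F$ be a plane, and let $\ell$ be a uniformly distributed line through the origin in $F$. Then $\cR_F(\mu)\le4\kappa\,\EE\,\cR_\ell(\mu)$.
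\end{lemma}

\begin{lemma}[Rearrangement versus decrement]\label{lem:prox}
If $m>0$ and $E[\mu]<\infty$, then $\cR_\ell(\mu)\le\kappa\,\cD_\ell(\mu)$ for every line $\ell$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:aux}.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Apply Lemma~\ref{lem:split} in setting (U), and let $F=\operatorname{span}(e,\theta)$. By~\eqref{eq:expand}, the image of $\one_{\{\rho>h\}}$ under $\Id+X_\theta$ is a competitor in the bathtub principle. Smoothness of $V$ then gives
\[
\cM(X_\theta)\ge\int_0^\infty\!\!\int_{\{\rho>h\}}\big[V(x+X_\theta(x))-V(x)\big]\,dx\,dh\ge-\cR_F(\mu).
\]
Inserting this in~\eqref{eq:split} yields
\[
\frac{E[\mu]-E_*}{20\kappa n}\le\cD_{\R e}(\mu)+\EE_\theta\cR_{\operatorname{span}(e,\theta)}(\mu).
\]
Average over a uniform unit vector $e$. A uniform line in a uniform plane is a uniform line $\ell$ in $\R^d$, so Lemma~\ref{lem:inv} gives
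\begin{equation}\label{eq:lines}
\frac{E[\mu]-E_*}{20\kappa n}\le\EE\,\cD_\ell(\mu)+4\kappa\,\EE\,\cR_\ell(\mu).
\end{equation}
By Lemma~\ref{lem:prox}, the right side is at most $5\kappa^2\,\EE\,\cD_\ell(\mu)$. Together with~\eqref{eq:descent}, this proves (a).

Exact line search lowers the energy by at least $\cD_\ell(\mu)$, and by~\eqref{eq:rhoF} also by at least $\cR_\ell(\mu)$. The right side of~\eqref{eq:lines} is thus at most $5\kappa$ times the expected decrease. This proves (b).
\end{proof}

For the hard constraint and a saturated initial set, exact line search is the map $K\mapsto K^\ell$. Part (b) says that these rearrangements drive any set of finite volume and second moment to a sublevel set of $V$, exponentially fast in energy. The case $V=|x|^2$ is random Steiner symmetrization.

\section{Exactly Solvable Examples}\label{sec:examples}
Let $B$ be the unit ball, let $G[\mu]=\frac m2\int|x|^2d\mu$ with $m>0$, and let $\Psi$ be the constraint $\rho\le1/|B|$. The minimizer is uniform on $B$. Assumption~\ref{asp:G} holds with $L=\kappa m$ for any $\kappa\ge2$, and we run Algorithm~\ref{alg} with this $L$.

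\begin{theorem}[Lower bounds]\label{thm:lower}
For this objective, the following hold.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Coordinate axes.} There are fixed points with arbitrarily large gap.
\item \textbf{Coordinate pairs.} For every law on coordinate pairs and every $k$,
\[
\sup_{\mu_0}\frac{\phi_k}{\phi_0}\ge\exp\Big(-\frac{8k}{\kappa d(d-1)}\Big).
\]
\item \textbf{Uniform lines or planes.} If the $F_k$ are uniform of dimension $j\in\{1,2\}$, then some $\mu_0\ne\mu_*$ satisfies $\phi_k\ge(1-2j/(\kappa d))^k\phi_0$ for all $k$.
\end{enumerate}
\end{theorem}

The three examples below prove the three parts. Put $q=1-1/\kappa$. For positive $l_1,\dots,l_d$ with product $1$, let $\mu^l$ be uniform on the ellipsoid $\sum_ix_i^2/l_i^2\le1$. Then
\begin{equation}\label{eq:ell}
E[\mu^l]-E_*=\frac{m}{2(d+2)}\Big(\sum_il_i^2-d\Big).
\end{equation}

\subsection{Example 1: Ellipsoids and Coordinate Axes}
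For this $G$ we have
\[
\cM(X)=G[(\Id+X)_\#\mu]-G[\mu]+\frac{L-m}2\|X\|_\mu^2 .
\]
The chords of the ellipsoid parallel to an axis are centered and saturated. No feasible move along that axis lowers $G$, so $X=0$ is the only minimizer. Every $\mu^l$ is therefore a fixed point, and~\eqref{eq:ell} is unbounded.

\subsection{Example 2: A Thin Ellipsoid and Coordinate Pairs}
Let $\mu=\mu^l$, and let $P$ be the chosen pair of indices. For $p>0$ and $i\in P$, define $\lambda_i>q$ by $\lambda_i(\lambda_i-q)=p/l_i^2$. As $p$ increases, $\prod_{i\in P}\lambda_i$ increases from $q^2$ to $\infty$. Choose $p$ so that this product is $1$.

Write $x'=x+X(x)$. Up to terms that do not depend on $X$, the quantity $\frac2L\cM(X)$ equals $\sum_{i\in P}\|x_i'-qx_i\|_\mu^2$, and hence also
\[
p\sum_{i\in P}\frac{\|x_i'\|_\mu^2}{(\lambda_il_i)^2}+\sum_{i\in P}\frac q{\lambda_i}\|x_i'-\lambda_ix_i\|_\mu^2 .
\]
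The map $x_i'=\lambda_ix_i$, $i\in P$, is feasible. It minimizes the first sum, by the bathtub principle in each plane, and it is the only minimizer of the second. So the next iterate is again an ellipsoid, with $l_i$ replaced by $\lambda_il_i$ for $i\in P$. Both multipliers exceed $q$ and their product is $1$, so both are less than $1/q$.

Some index, say $1$, belongs to $P$ with probability at most $2/d$. Start from $l_1=M^{-n}$ and $l_2=\dots=l_d=M$. Let $N$ count the steps, among the first $k$, that use index $1$. After $k$ steps $\prod_{i\ge2}l_i\ge M^nq^N$. By the AM--GM and Jensen inequalities,
\[
\EE\sum_il_i^2\ge nM^2\,\EE\,q^{2N/n}\ge nM^2q^{4k/(nd)} .
\]
Use~\eqref{eq:ell}, let $M\to\infty$, and note that $q\ge e^{-2/\kappa}$. This proves (b).

\subsection{Example 3: A Translated Ball}
Let $\mu$ be uniform on $B+c$. Write $X=\bar X+X'$, where $\bar X\in F$ is the mean of $X$. Then
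\[
\cM(X)=m\,c\cdot\bar X+\frac L2|\bar X|^2
+\frac m2\big(\|x-c+X'\|_\mu^2-\|x-c\|_\mu^2\big)+\frac{L-m}2\|X'\|_\mu^2 .
\]
For feasible $X$ the third term is nonnegative, because the centered ball has the least second moment. The minimizer is thus the translation $X=-P_Fc/\kappa$, where $P_F$ is the orthogonal projection onto $F$. The gap $\frac m2|c|^2$ is multiplied on average by $1-\frac jd(1-q^2)\ge1-\frac{2j}{\kappa d}$. This proves (c).

\section{Conclusion}
A convex internal energy, however stiff, costs only a constant factor in the iteration count once mass moves along random planes. For stiff energies, linear convergence persists with coordinate pairs and with single random directions, although it fails with single coordinate axes.

The exponent of $\kappa$ for lines remains open: Theorems~\ref{thm:line} and~\ref{thm:lower} place it between $1$ and $3$. We have treated pairs and lines only for stiff energies. All bounds count iterations at the level of measures, and do not address the cost of representing those measures.

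\appendix
\section{Proofs of the Descent Lemmas}\label{app:main}

\subsection{Triangular Maps and Test Fields}
We use two standard facts; see~\cite[Theorem~4.4]{McC} and~\cite[Lemma~5.5.3]{AGS}.
\begin{itemize}
\item[(F1)] Let $S$ be nondecreasing on an interval that carries an integrable density $\sigma$. Then $S_\#\sigma$ is absolutely continuous if and only if $S'>0$ holds $\sigma$-a.e. In that case its density at $S(z)$ is $\sigma(z)/S'(z)$ for $\sigma$-a.e.\ $z$.
\item[(F2)] Let $\nabla\varphi$ be the Brenier map between probability densities $\sigma_0$ and $\sigma_1$. Then, $\sigma_0$-a.e., the Alexandrov Hessian $\nabla^2\varphi$ is positive definite and $\sigma_0=\sigma_1(\nabla\varphi)\det\nabla^2\varphi$.
\end{itemize}

Fix $\mu=\rho\,dx$ of finite energy and a vector $e$ as in (U) or (C). Write $x=y+ze$ with $y\in e^\perp$. Let $\bar\rho$ and $\bar\rho_*$ be the $y$-marginals of $\rho$ and $\rho_*$. Choose a map $\bar T$ from $\bar\rho$ to $\bar\rho_*$ as follows.
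\begin{itemize}
\item In setting (U), $\bar T=\nabla\varphi$ is the Brenier map. Put $a_\theta=\theta^\top\nabla^2\varphi\,\theta$ and $\Delta=\det\nabla^2\varphi$.
\item In setting (C), $\bar T$ is the Knothe--Rosenblatt map. Put $a_\theta=\partial_\theta(\theta\cdot\bar T)$ and $\Delta=\prod_\theta a_\theta$.
\end{itemize}
In both settings, $\theta\cdot\bar T$ is nondecreasing along lines parallel to $\theta$, with derivative $a_\theta$ almost everywhere. Also $a_\theta>0$ and $\bar\rho=\bar\rho_*(\bar T)\Delta$ hold $\bar\rho$-a.e. This follows from (F2) in setting (U), and from (F1) applied to successive conditional laws in setting (C).

In both settings $\EE_\theta\theta\theta^\top$ is $1/n$ times the identity of $e^\perp$. In setting (U), computing the volume of the ellipsoid $\{u:u^\top\nabla^2\varphi\,u\le1\}$ in polar coordinates gives $\EE_\theta a_\theta^{-n/2}=\Delta^{-1/2}$. By Jensen's inequality,
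\begin{equation}\label{eq:vol}
\EE_\theta\,a_\theta^{-1/2}\le\Delta^{-1/(2n)}\qquad\text{in setting (U)}.
\end{equation}

Let $T_y$ be the nondecreasing map from $\rho(\cdot\,|\,y)$ to $\rho_*(\cdot\,|\,\bar T(y))$, and put $a_0(x)=T_y'(z)$. Then $T(x)=\bar T(y)+T_y(z)e$ pushes $\mu$ to $\mu_*$. By (F1),
\begin{equation}\label{eq:MA}
\rho=\rho_*(T)\,\Delta\,a_0\qquad\mu\text{-a.e.}
\end{equation}
Write $v=T-\Id=\bar v(y)+v_0(x)e$, with $\bar v\in e^\perp$. Let $b(y)$ be the conditional mean of $z$ given $y$ under $\mu$, and put $\xi(x)=z-b(y)$. Both $v$ and $\xi$ belong to $L^2(\mu)$.

\begin{lemma}[Jacobian of a test field]\label{lem:jac}
Let $t,\tau\in[0,1)$, and let $w(y)$ be a Borel function with $1-\tau+w>0$. Put
\[
X=t(\theta\cdot\bar v)\theta+(\tau v_0+w\xi)e,
\qquad
J=(1-t+ta_\theta)(1-\tau+w+\tau a_0).
\]
Let $\sigma\ge0$ be integrable and vanish where $\rho$ does. Then $(\Id+X)_\#\sigma$ is absolutely continuous, and its density at $x+X(x)$ is $\sigma(x)/J(x)$ for $\sigma$-a.e.\ $x$. In particular, if $X\in L^2(\mu)$, then
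\[
\Psi[(\Id+X)_\#\mu]=\int f(\rho/J)\,d\mu .
\]
\end{lemma}

\begin{proof}
The map $\Id+X$ is a composition of two maps. The first keeps $y$ fixed and sends $z$ to $(1-\tau+w)z+\tau T_y(z)-wb$. It is increasing in $z$, with derivative $1-\tau+w+\tau a_0$. The second keeps the $e$-coordinate fixed and sends $y$ to $y+t(\theta\cdot\bar v(y))\theta$. It is increasing on lines parallel to $\theta$, with derivative $1-t+ta_\theta(y)$. Apply (F1) and Fubini's theorem to each.
\end{proof}

\begin{lemma}[First-order term]\label{lem:first}
If $\tau\ge0$ and $\lambda(y)\le0$ is bounded, then
\[
\langle\nabla V_\mu,\ \tau v+\lambda\xi e\rangle_\mu
\le\tau\big(G[\mu_*]-G[\mu]\big)-\frac{\tau m}2\|v\|_\mu^2+m\int\lambda\xi^2d\mu .
\]
\end{lemma}

\begin{proof}
The lower bound in~\eqref{eq:G} handles the term $\tau v$. Strong convexity of $V_\mu$ gives
\[
\big(\partial_eV_\mu(y+ze)-\partial_eV_\mu(y+b(y)e)\big)\,\xi\ge m\xi^2 .
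\]
Multiply by $\lambda\le0$ and integrate. The term containing $\partial_eV_\mu(y+b(y)e)$ vanishes, because $\xi$ has conditional mean zero given $y$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plane}}
Work in setting (U), with $0<t\le1/8$ and $\tau=t/n$. Define
\[
r_\theta=\Big(\frac{\Delta^{1/n}}{a_\theta}\Big)^{1/4},\qquad
w_\theta=4t(r_\theta-1),\qquad
X_\theta=t(\theta\cdot\bar v)\theta+(\tau v_0+w_\theta\xi)e .
\]
By~\eqref{eq:vol}, $\EE_\theta r_\theta^2\le1$. Expanding $r_\theta^2=(1+w_\theta/(4t))^2$, and using $(r_\theta-1)^2\le r_\theta^2+1$, gives
\begin{equation}\label{eq:w}
\EE_\theta w_\theta\le-\frac1{8t}\EE_\theta w_\theta^2,
\qquad
\EE_\theta w_\theta^2\le32t^2 .
\end{equation}
In particular $X_\theta\in L^2(\mu)$ for almost every $\theta$.

\medskip\noindent\textbf{The internal energy.}
Since $1-4t-\tau>0$, Lemma~\ref{lem:jac} applies. By the weighted AM--GM inequality,
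\[
J=(1-t+ta_\theta)\big(1-4t-\tau+4tr_\theta+\tau a_0\big)
\ge a_\theta^t\,r_\theta^{4t}\,a_0^\tau=(\Delta a_0)^\tau .
\]
This lower bound does not depend on $\theta$. With~\eqref{eq:MA} it gives $\rho/J\le\rho^{1-\tau}\rho_*(T)^\tau$. Admissibility now yields
\begin{equation}\label{eq:Psi}
\Psi[(\Id+X_\theta)_\#\mu]\le(1-\tau)\Psi[\mu]+\tau\Psi[\mu_*].
\end{equation}

\medskip\noindent\textbf{The smooth part.}
We have $\EE_\theta X_\theta=\tau v+(\EE_\theta w_\theta)\xi e$ and
\[
\EE_\theta\|X_\theta\|_\mu^2\le t\tau\|\bar v\|_\mu^2+2\tau^2\|v_0\|_\mu^2+2Q
\le2t\tau\|v\|_\mu^2+2Q,
\qquad Q:=\int(\EE_\theta w_\theta^2)\,\xi^2d\mu .
\]
Combine this with Lemma~\ref{lem:first}, \eqref{eq:w} and~\eqref{eq:Psi}. Testing~\eqref{eq:sub} with $X_\theta$ gives
\begin{equation}\label{eq:master}
\EE_\theta\cD_{\operatorname{span}(e,\theta)}(\mu)
\ge\tau(E[\mu]-E_*)-\tau\Big(Lt-\frac m2\Big)\|v\|_\mu^2-\Big(L-\frac m{8t}\Big)Q .
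\end{equation}

If $m>0$, take $t=1/(8\kappa)$. The last two terms can then be dropped, and averaging over $e$ proves the first claim.

For the second claim, drop the terms containing $m$. We have $\|v\|_\mu\le2R$ and $Q\le32t^2\int(x\cdot e)^2d\mu$. The last integral has mean at most $R^2/d$ over $e$. So the two error terms in~\eqref{eq:master} contribute at most $(4+32)LR^2t^2/n$ on average. \qed

\subsection{Proof of Lemma~\ref{lem:split}}
Put $s=1/4$ in setting (U) and $s=1/(7n)$ in setting (C). Let $\alpha=1/(5\kappa)$ and $t=\alpha s$. Then $\tau=t/n\le1/20$. Define the following functions of $y$:
\[
r_\theta=\frac1{1-s+sa_\theta},\qquad
w_\theta=\alpha(r_\theta-1),\qquad
\gamma=\frac\alpha4\big(1-\EE_\theta r_\theta^2\big),\qquad
\beta=2\gamma+\frac{\gamma^2}{1-\tau}.
\]
We have $0<r_\theta\le4/3$, and hence $|\gamma|\le\alpha/4\le1/20$. The fields are
\[
X_\theta=t(\theta\cdot\bar v)\theta+w_\theta\xi e,
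\qquad
Y=(\tau v_0+\beta\xi)e .
\]

\medskip\noindent\textbf{Step 1: $X_\theta$ does not compress.}
Its Jacobian in Lemma~\ref{lem:jac} is
\[
(1-t+ta_\theta)(1+w_\theta)=(1-\alpha+\alpha/r_\theta)(1-\alpha+\alpha r_\theta)\ge1 .
\]
Taking $\sigma=\rho$ and $\sigma=\one_{\{\rho>h\}}$ gives~\eqref{eq:expand}.

\medskip\noindent\textbf{Step 2: a determinant inequality.}
We claim that
\begin{equation}\label{eq:gamma}
\gamma\ge\tau\big(1-\Delta^{-1/2}\big).
\end{equation}
Put $\chi(a)=\big(1-(1-s+sa)^{-2}\big)/(4s)$, so that $\gamma/\tau=n\,\EE_\theta\chi(a_\theta)$.

In setting (U), the AM--GM inequality gives $\chi(a)\ge1-a^{-1/2}$. By~\eqref{eq:vol} and Bernoulli's inequality,
\[
\gamma/\tau\ge n\big(1-\Delta^{-1/(2n)}\big)\ge1-\Delta^{-1/2}.
\]

In setting (C), $\gamma/\tau=\sum_\theta\chi(a_\theta)$. The function $\chi$ is increasing, and $\chi(0)=-(2-s)/(4(1-s)^2)\ge-1$. If some $a_\theta\ge1+1/s$, then that term is at least $3/(16s)\ge n$. The sum is then at least $1$, and~\eqref{eq:gamma} holds.

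Suppose instead that every $a_\theta<1+1/s$. The convex function $(1-s+sa)^3-a$ vanishes at $a=1$ with negative slope, and equals $7-1/s\le0$ at $a=1+1/s$. It is therefore nonnegative on $(0,1]$ and nonpositive on $[1,1+1/s]$. So $\chi'(a)=\frac12(1-s+sa)^{-3}$ is at most $1/(2a)$ on the first interval, and at least $1/(2a)$ on the second. Since $\chi(1)=0$, we get $\chi(a)\ge\frac12\ln a$ on both. Hence $\gamma/\tau\ge\frac12\ln\Delta\ge1-\Delta^{-1/2}$.

\medskip\noindent\textbf{Step 3: the internal energy along $Y$.}
We have $1-\tau+\beta=(1-\tau+\gamma)^2/(1-\tau)>0$. The Jacobian of $\Id+Y$ is $J=1-\tau+\beta+\tau a_0$. By Cauchy--Schwarz and~\eqref{eq:gamma},
\[
J\Big(1-\tau+\frac\tau{\Delta a_0}\Big)\ge\big(1-\tau+\gamma+\tau\Delta^{-1/2}\big)^2\ge1 .
\]
With~\eqref{eq:MA}, this gives $\rho/J\le(1-\tau)\rho+\tau\rho_*(T)$. Since $f$ is convex and nondecreasing,
\begin{equation}\label{eq:PsiY}
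\Psi[(\Id+Y)_\#\mu]-\Psi[\mu]\le\tau\big(\Psi[\mu_*]-\Psi[\mu]\big).
\end{equation}

\medskip\noindent\textbf{Step 4: the smooth part.}
Write $\omega=\EE_\theta w_\theta^2$. From $r_\theta=1+w_\theta/\alpha$ and $r_\theta+1\le7/3$ we obtain
\[
2\gamma=-\EE_\theta w_\theta-\frac\omega{2\alpha},
\qquad
|\gamma|\le\frac7{12}\sqrt\omega .
\]
Since $\tau\le1/20$ and $|\gamma|\le1/20$, it follows that $\gamma^2/(1-\tau)\le\omega/2$ and $\beta^2\le(39/19)^2\gamma^2\le3\omega/2$. Thus $Y+\EE_\theta X_\theta=\tau v+\lambda\xi e$, where
\[
\lambda=\EE_\theta w_\theta+\beta\le-\frac{5\kappa-1}2\,\omega\le-2\kappa\omega .
\]
Moreover,
\begin{align*}
\|Y\|_\mu^2+\EE_\theta\|X_\theta\|_\mu^2
&\le2\tau^2\|v_0\|_\mu^2+t\tau\|\bar v\|_\mu^2+\int(2\beta^2+\omega)\xi^2d\mu\\
&\le2t\tau\|v\|_\mu^2+4\int\omega\xi^2d\mu .
\end{align*}
By Lemma~\ref{lem:first},
\[
\cM(Y)+\EE_\theta\cM(X_\theta)
\le\tau\big(G[\mu_*]-G[\mu]\big)+\tau\Big(Lt-\frac m2\Big)\|v\|_\mu^2+(2L-2\kappa m)\int\omega\xi^2d\mu .
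\]
The last term is zero, and $Lt\le m/20$. Adding~\eqref{eq:PsiY} proves~\eqref{eq:split}. \qed

\section{Proofs of the Rearrangement Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:inv}}
After integrating over levels $h$ and over translates of $F$, it suffices to prove $\cR_F(K)\le4\kappa\,\EE\,\cR_\ell(K)$ for a set $K\subset F=\R^2$. We compare both sides with the measure of the set of inversions,
\[
\mathcal I=\{(x,x'):\ x\in K,\ x'\notin K,\ V(x')<V(x)\}.
\]

\medskip\noindent\textbf{A common formula.}
Let $\Lambda$ be either the plane or an affine line in it, with its own Lebesgue measure. For $x\in\Lambda$ put
\[
u(x)=|\{x'\in\Lambda:V(x')<V(x)\}|,
\qquad
D(x)=|\{x'\in\Lambda\setminus K:V(x')<V(x)\}| .
\]
On $\Lambda$ we have $V=\psi(u)$, where $\psi$ is the inverse of $c\mapsto|\Lambda\cap\{V\le c\}|$ on $[\min_\Lambda V,\infty)$. The level sets of $V$ are null. Hence the function $u(x)-D(x)=|K\cap\Lambda\cap\{V<V(x)\}|$ pushes Lebesgue measure on $K\cap\Lambda$ to Lebesgue measure on $(0,|K\cap\Lambda|)$. Rearrangement within $\Lambda$ therefore lowers $\int_{K\cap\Lambda}V$ by exactly
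\begin{equation}\label{eq:drop}
\int_{K\cap\Lambda}\big[\psi(u)-\psi(u-D)\big]\,dx .
\end{equation}

\medskip\noindent\textbf{The plane.}
In polar coordinates about the minimizer of $V$, we have $\partial_rV\le Lr$. So along each ray, $r^2$ increases by at least $2(c'-c)/L$ between the levels $c<c'$. The area between these levels is thus at least $2\pi(c'-c)/L$. In other words, $\psi$ is $L/(2\pi)$-Lipschitz, and~\eqref{eq:drop} gives
\begin{equation}\label{eq:up}
\cR_F(K)\le\frac L{2\pi}\int_KD=\frac L{2\pi}|\mathcal I| .
\end{equation}

\medskip\noindent\textbf{A line.}
The length of $\Lambda\cap\{V\le c\}$ is concave in $c$, so $\psi$ is convex. One endpoint of a sublevel interval of length $u$ is at distance at least $u/2$ from the minimizer of $V$ on $\Lambda$. Thus $\psi(u)-\psi(0)\ge mu^2/8$, and
\[
\psi(u)-\psi(u-D)\ge D\,\frac{\psi(u)-\psi(0)}u\ge\frac m8\,uD .
\]
Every $x'$ counted by $D(x)$ satisfies $|x-x'|\le u(x)$. Integrating~\eqref{eq:drop} over the lines parallel to a unit vector $\theta$ gives
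\[
\cR_{\R\theta}(K)\ge\frac m8\int_{\R^2}\int_\R\one_{\mathcal I}(x,x+r\theta)\,|r|\,dr\,dx .
\]
The weight $|r|$ is the Jacobian of polar coordinates in the plane. Averaging over $\theta$ therefore gives $\EE\,\cR_\ell(K)\ge\frac m{8\pi}|\mathcal I|$. Comparison with~\eqref{eq:up} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:prox}}
Let $\Id+X$ be the map from $\rho$ to $\rho^\ell$ that acts as the nondecreasing transport on each translate of $\ell$, and let $a$ be its derivative along $\ell$. By~\eqref{eq:rhoF} and strong convexity of $V$, we have $X\in L^2(\mu;\ell)$ and
\[
\langle\nabla V,X\rangle_\mu+\frac m2\|X\|_\mu^2\le-\cR_\ell(\mu).
\]
Put $t=1/\kappa$. Then $\cM(tX)\le-t\,\cR_\ell(\mu)$.

The map $\Id+tX$ has derivative $1-t+ta\ge a^t$ along $\ell$. By (F1), the density of $(\Id+tX)_\#\mu$ at $x+tX(x)$ is at most $\rho(x)^{1-t}\rho^\ell(x+X(x))^t$. Admissibility and~\eqref{eq:rhoF} give
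\[
\Psi[(\Id+tX)_\#\mu]\le(1-t)\Psi[\rho]+t\Psi[\rho^\ell]=\Psi[\mu].
\]
Testing~\eqref{eq:sub} with $tX$ yields $\cD_\ell(\mu)\ge\cR_\ell(\mu)/\kappa$. \qed

\end{document}
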